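\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cspan}{\overline{\operatorname{span}}}
\renewcommand{\phi}{\varphi}

\title{The Serial Epistemic Logic of Categories\\
Is the Logic of Conceptual Spaces with Affine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Categories are commonly modelled either as the formal concepts of a database
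of objects and features, or as convex regions of a conceptual space. We prove
that the two approaches have the same epistemic logic, when agents act on
conceptual spaces by affine maps and databases are serial (every agent's version
of the empty category is empty). There is a single conceptual space, based on
separable Hilbert space, in which every serial model of the epistemic logic of
categories can be reproduced, with all sequents preserved and reflected,
including those involving common knowledge and arbitrarily nested least and
greatest fixed points. The logic with common knowledge and the seriality axiom is
also complete for polytopes in finite dimensions. For the reproduction of
models, both infinite dimension and unbounded regions are necessary. The latter
holds because the bounded closed convex subsets of any Banach space form a
join-semidistributive lattice, which answers a question of Wehrung and Semenova.
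\end{abstract}

\section{Introduction}

A category can be specified by listing the features which its members share, or
by marking out a region in a space in which similar objects lie close together.
The first description underlies the classical view of categorization and Formal
Concept Analysis \cite{GW}. The second underlies the prototype and exemplar views
and G\"ardenfors's conceptual spaces \cite{Ga}. Both are used to explain how
agents sort objects and how they come to agree in doing so, and it is natural to
ask whether they describe the same categorization systems.

In \cite{CFPPTW16,CFPPTW17}, Conradie, Frittella, Palmigiano, Piazzai, Tzimoulis
and Wijnberg introduced an epistemic logic of categories, as part of a program
seeking common ground among the theories of categorization. Its formulas denote
categories, its modal operators express the viewpoints of agents, and a common
knowledge operator singles out typical members. Conceptual spaces appear in
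\cite{CFPPTW17} as the main alternative approach, but the logic is interpreted
only on formal contexts.

In the present paper, we show that this logic is also the logic of conceptual
spaces. We read categories as closed convex sets and agents as affine maps, which
send each object to the place where the agent perceives it. This reading
validates the seriality axiom $\Box_i\bot\vdash\bot$, and we prove that it imposes
nothing else. First, every serial model has a counterpart in one fixed conceptual
space, with fixed agents, and no sequent of the full fixed point language tells
the two apart (Theorem~\ref{th:universal}). Second, the logic with common knowledge
of \cite{CFPPTW17}, extended with seriality, is complete for finite-dimensional
spaces in which each basic category is the convex hull of finitely many exemplars
(Theorem~\ref{th:complete}). Third, the first result fails if the space is required
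to be finite-dimensional or the basic categories to be bounded
(Theorem~\ref{th:limits}). The first two theorems are analogues, for categories
and convexity, of the McKinsey--Tarski theorem for $\mathbf{S4}$ and topology
\cite{MT}.

\paragraph{Structure of the paper.}
In Section~\ref{sec:extant}, we review the two approaches and the known
representation results. In Section~\ref{sec:logic}, we recall the logic and give
its geometric interpretation. In Section~\ref{sec:results}, we state the main
results and apply them to knowledge and typicality. In
Section~\ref{sec:conclusions}, we discuss further directions. The proofs of the
theorems are in the appendix.

\section{Formal concepts and convex regions}\label{sec:extant}

\subsection{Extant formal approaches}

\paragraph{Formal Concept Analysis.}
A formal context records which objects have which features. Its concepts form a
complete lattice, and all complete lattices arise in this way \cite{GW}. The logic
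of \cite{CFPPTW16,CFPPTW17} adds one relation between objects and features for each
agent. Its expansion with least and greatest fixed points was introduced and given
a game semantics in \cite{DMPTW}.

\paragraph{Conceptual spaces.}
In \cite{Ga}, objects are points and natural categories are convex regions.
Several logics have been connected with this idea. Convex models are constructed
in \cite{GS} for ontologies of quasi-chained existential rules. An orthologic is
shown in \cite{LOW} to be sound for closed convex cones, and is noted there not to
characterize them. Intermediate logics of convex hulls ordered by inclusion are
determined in \cite{JX}. These works concern other languages, without common
knowledge or fixed points.

\subsection{Extant representation results}

The closest earlier work is that of Wehrung and Semenova \cite{WS}. They embed
every lattice into the lattice of all convex subsets of some vector space, and
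every finite lower bounded lattice into that of a finite-dimensional space. Their
construction repeatedly splits a point into points of which it is the barycentre,
an idea which we use in Section~\ref{ssec:finite}. They ask whether every lattice
embeds into the lattice of bounded closed convex subsets of a Banach space
\cite[Problem 4]{WS}. In a fixed finite dimension, convex sets satisfy nontrivial
lattice identities, as shown by Huhn (cf.~\cite{Be}).

The embeddings of \cite{WS} involve no modal operators, and their
infinite-dimensional spaces carry no topology. We need regions which are closed
for a metric, operators which are induced by continuous maps of points, and
preservation of the infinite meets and joins from which fixed points are built.
Our construction for this purpose is different. It draws on two classical devices
of operator theory: pairs of subspaces at zero angle (cf.~\cite{Ha}), and shifts
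as universal operators \cite{Ro}.

\section{Epistemic logic of categories in conceptual spaces}\label{sec:logic}

\paragraph{Languages and logics.}
Fix a countably infinite set $\Prop$ and a finite nonempty set $\Ag$. The language
$\Lang$ is given by
\[
\phi ::= \bot\mid\top\mid p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box_i\phi
\qquad(p\in\Prop,\ i\in\Ag).
\]
The language $\Lang_C$ adds $C(\phi)$, and $\Lang_\mu$ adds $\mu p.\phi$ and
$\nu p.\phi$. We write $|\phi|$ for the number of nodes in the syntax tree of
$\phi$, and $\Box_w$ for $\Box_{i_1}\cdots\Box_{i_n}$ when
$w=i_1\cdots i_n\in\Ag^*$.

The logic $\mathbf L$ of \cite{CFPPTW17} derives sequents $\phi\vdash\psi$ by the
axioms and rules of bounded lattices, the axioms $\top\vdash\Box_i\top$ and
$\Box_i\phi\wedge\Box_i\psi\vdash\Box_i(\phi\wedge\psi)$, and the monotonicity rule
for $\Box_i$. The logic $\mathbf L_C$ adds the same two axioms and monotonicity for
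$C$, together with
\[
C(\phi)\vdash\Box_i\phi\wedge\Box_iC(\phi)
\qquad\qquad
\frac{\chi\vdash\Box_i\phi\quad\text{and}\quad\chi\vdash\Box_i\chi
\quad\text{for all }i\in\Ag}{\chi\vdash C(\phi)}.
\]
We take the axioms as schemes, so that no substitution rule is needed. Adding
$\Box_i\bot\vdash\bot$ for all $i$ gives the logics $\mathbf L^D$ and
$\mathbf L_C^D$.

A \emph{modal lattice} is a bounded lattice with operations $\Box_i$ preserving
$\wedge$ and $\top$. It is \emph{serial} if $\bot\neq\top$ and $\Box_i\bot=\bot$ for
all $i$.

\paragraph{Interpretation in enriched formal contexts.}
For $R\subseteq A\times X$, let $R^\uparrow[B]$ be the set of those $x$ related to
every element of $B\subseteq A$, and define $R^\downarrow[Y]$ symmetrically. An
\emph{enriched formal context} is a tuple $\F=(A,X,I,\{R_i\}_{i\in\Ag})$ with
$I,R_i\subseteq A\times X$ in which each $R_i$ is \emph{$I$-compatible}: every
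$R_i^\downarrow[\{x\}]$ is of the form $I^\downarrow[Y]$ and every
$R_i^\uparrow[\{a\}]$ is of the form $I^\uparrow[B]$. We identify concepts with
their extensions, the sets $I^\downarrow[Y]$. They form a complete lattice $\F^+$,
on which $\Box_ic:=R_i^\downarrow[I^\uparrow[c]]$ preserves all meets. Conversely, a
complete lattice $L$ with such operations is isomorphic to $\F^+$ for $A=X=L$,
$I={\leq}$, and $aR_ix$ iff $a\leq\Box_ix$.

A \emph{model} $\M=(\F,V)$ has a valuation $V:\Prop\to\F^+$, which gives each
formula a value $\phi^\M\in\F^+$. Here $\mu$ and $\nu$ denote least and greatest
fixed points, and $C(c)$ is the meet of the $\Box_wc$ over nonempty $w$. Since
$C(\phi)$ is equivalent to $\nu p.\bigwedge_i\Box_i(\phi\wedge p)$ for fresh $p$, we
regard $\Lang_C$ as part of $\Lang_\mu$. We write $\M,a\Vdash\phi$ for
$a\in\phi^\M$, and $\M,x\succ\phi$ for $x\in I^\uparrow[\phi^\M]$. The sequent
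$\phi\vdash\psi$ holds in $\M$ if $\phi^\M\leq\psi^\M$. The logic $\mathbf L_C$ is
sound for this semantics \cite{CFPPTW17}.

We call $\F$ and $\M$ \emph{serial} if $\F^+$ is. This is a mild condition. It is
satisfied whenever $A\neq\varnothing$ and no object has all the features, either in
fact or according to some agent.

\paragraph{Interpretation in conceptual spaces.}

\begin{definition}
A \emph{conceptual space} (with affine agents) is a tuple
$\mathbb S=(E,\{T_i\}_{i\in\Ag})$, where $E$ is a nonempty closed affine subspace of
a real Hilbert space and each $T_i:E\to E$ is continuous and affine.
\end{definition}

We read $T_ia$ as the position of object $a$ according to agent $i$. Affine maps
include the reweighting, neglect and mixing of quality dimensions, as well as
constant bias. We regard $\mathbb S$ as the enriched formal context whose objects
are the points of $E$ and whose features are the continuous affine functions
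$f:E\to\R$, with
\[
aIf\quad\text{iff}\quad f(a)\geq0,\qquad\qquad
aR_if\quad\text{iff}\quad f(T_ia)\geq0 .
\]
Compatibility holds because $R_i^\downarrow[\{f\}]=I^\downarrow[\{f\circ T_i\}]$ and
$R_i^\uparrow[\{a\}]=I^\uparrow[\{T_ia\}]$. By the Hahn--Banach theorem,
$\mathbb S^+$ consists of the closed convex subsets of $E$. Meets are
intersections, joins are closed convex hulls of unions, $\bot=\varnothing$, and
$\Box_iK=T_i^{-1}[K]$. In particular, $\mathbb S$ is serial.

\section{Main results and core concepts}\label{sec:results}

\subsection{Main results}

\begin{theorem}[Representation]\label{th:universal}
There is a conceptual space $\U$, whose domain is isometric to $\ell^2$ and whose
maps $T_i$ multiply all distances by a common constant, with the following
properties.
\begin{enumerate}
\item Every countable serial modal lattice embeds into $\U^+$.
\item For every serial model $\M$, of any cardinality, some model $\widehat\M$ on
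$\U$ satisfies exactly the same $\Lang_\mu$-sequents as $\M$.
\item Given countably many objects $a\notin\bot^\M$ and countably many features $x$
of $\M$, one can choose $\widehat\M$ in item 2, together with points $\hat a$ and
features $\hat x$ of $\U$, so that for all $i\in\Ag$ and $\phi\in\Lang_\mu$,
\begin{align*}
aIx&\iff\hat aI\hat x, & \M,a\Vdash\phi&\iff\widehat\M,\hat a\Vdash\phi,\\
aR_ix&\iff\hat aR_i\hat x, & \M,x\succ\phi&\iff\widehat\M,\hat x\succ\phi .
\end{align*}
\end{enumerate}
\end{theorem}

Thus any set of $\Lang_\mu$-sequents has the same consequences over serial enriched
formal contexts, over conceptual spaces, and over $\U$ alone.

\begin{corollary}[Strong completeness]\label{cor:strong}
An $\Lang$-sequent is derivable in $\mathbf L^D$ from a set $\Gamma$ of
$\Lang$-sequents iff it holds in every model on $\U$ which satisfies $\Gamma$.
\end{corollary}
\begin{proof}
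Soundness is clear. If the sequent is not derivable, the Lindenbaum--Tarski algebra
of $\Gamma$ is a countable serial modal lattice, whose canonical valuation satisfies
$\Gamma$ and refutes the sequent. Apply Theorem~\ref{th:universal}(1).
\end{proof}

In the absence of hypotheses, finite dimensions suffice.

\begin{theorem}[Completeness]\label{th:complete}
For an $\Lang_C$-sequent $\phi\vdash\psi$, the following are equivalent.
\begin{enumerate}
\item It is derivable in $\mathbf L_C^D$.
\item It is valid in all conceptual spaces.
\item It is valid in $\U$.
\item For every $n$, it holds in all models on $\R^n$ in which each $T_i$ is an
integer matrix and each $V(p)$ is the convex hull of a finite, possibly empty, set
of rational points.
\end{enumerate}
If $C$ does not occur in $\psi$, it suffices to take $n\leq|\psi|^2$ in item 4. If
$\bot$ does not occur in the sequent, these conditions are also equivalent to
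derivability in $\mathbf L_C$.
\end{theorem}

The regions which we construct in $\U$ are affine subspaces, whereas one usually
pictures categories as bounded regions of a space with few dimensions. The next
result shows that this picture is too narrow for Theorem~\ref{th:universal}.

\begin{theorem}[Limits]\label{th:limits}\leavevmode
\begin{enumerate}
\item The sequent
$\Box_i(\Box_i^np\vee\Box_i^nq)\vdash\Box_i^{n+1}p\vee\Box_i^{n+1}q$
is valid in every conceptual space of dimension at most $n$. There is a serial
model with five concepts which refutes it for all $n$.
\item If $K_0,K_1,Z$ are bounded closed convex subsets of a real Banach space and
$K_0\vee Z=K_1\vee Z$, then $K_0\vee Z=(K_0\cap K_1)\vee Z$.
\end{enumerate}
\end{theorem}

By item 1, no single finite dimension suffices in Theorem~\ref{th:complete}, and
some finite serial model has no finite-dimensional counterpart. The implication in
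item 2, \emph{join-semidistributivity}, fails in the concept lattice $M_3$ of the
context with three objects, each having just one feature of its own. So its three
basic categories cannot all be represented by bounded closed convex regions, for
any complete norm. This answers \cite[Problem 4]{WS} in the negative.

\subsection{Core concepts}

\paragraph{Knowledge.}
To read $\Box_i$ as knowledge, one imposes $\Box_i\phi\vdash\phi$ and
$\Box_i\phi\vdash\Box_i\Box_i\phi$. Redefine the relations of $\U$ by letting
$aR_if$ iff $f(T_i^na)\geq0$ for all $n\geq0$. They are again $I$-compatible, and
now $\Box_iK=\bigcap_{n\geq0}(T_i^n)^{-1}[K]$, so both axioms are valid. In a modal
lattice validating them, the elements $\Box_i^nc$ with $n\geq 1$ are all equal and
lie below $c$. Hence the embedding of Proposition~\ref{prop:embedding} preserves the
new operators as well. For structures and logics with these two axioms,
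Theorem~\ref{th:universal}(1, 2) and Corollary~\ref{cor:strong} therefore hold for
the modified $\U$, with the same proofs.

\paragraph{Typicality.}
In \cite{CFPPTW17}, the prototypes of a category $c$ are the members of $C(c)$, and
an object is the more typical the more rounds of mutual attribution it survives.
Accordingly, let $t(a,c)\in\{1,2,\dots,\infty\}$ be the least length of a nonempty
$w$ with $a\notin\Box_wc$. In \cite{Ga}, typicality is closeness to a prototype. On
finite serial databases, the two orders can be made to coincide.

\begin{corollary}
Let $\F$ be finite and serial, with no object in $\bot$. There are a conceptual space
$\mathbb S$, an embedding $c\mapsto K_c$ of $\F^+$ into $\mathbb S^+$, points
$\hat a$ with $\hat a\in K_c$ iff $a\in c$, and points $\pi_c\in K_{C(c)}$ for all
$c$ with $C(c)\neq\bot$, such that, whenever $\pi_c$ and $\pi_d$ are defined,
\[
t(a,c)>t(b,d)\iff\|\hat a-\pi_c\|<\|\hat b-\pi_d\|.
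\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:embedding} to $\F^+$, and choose the $\hat a$ and the
$\pi_c$ to be distinct points among the affinely independent points $u_k$ given
there. Prescribe the distance $1+\epsilon/t(a,c)$ between $\hat a$ and $\pi_c$, and
the distance $1$ for all other pairs. For small $\epsilon>0$, these are the edge
lengths of a nondegenerate simplex, since positive definiteness of the Gram matrix
is an open condition. Transport all the data along an affine homeomorphism taking
the chosen points to the vertices of such a simplex.
\end{proof}

The same argument realizes any other order, so the corollary establishes that the
two notions are compatible, not that either determines the other.

\section{Conclusions and further directions}\label{sec:conclusions}

We have shown that serial enriched formal contexts and conceptual spaces with
affine agents realize the same theories in the fixed point logic of categories.
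Convexity alone therefore places no constraint on a categorization system that can
be expressed in this language. Constraints arise from further assumptions, such as
boundedness or a limit on the number of dimensions, and Theorem~\ref{th:limits}
states some of them in a form which can be checked on data.

\paragraph{Fixed dimension.}
We do not have an axiomatization of the $\Lang_C$-sequents valid in a given finite
dimension. Also, for $C$-free $\psi$, the worst-case dimension needed to refute
$\phi\vdash\psi$ is at least linear and at most quadratic in $|\psi|$, by
Theorems~\ref{th:limits} and~\ref{th:complete}. Its exact order is left open.

\paragraph{Hybrid languages.}
If the nominals of \cite{CFPPTW17} are interpreted in a conceptual space, they
denote single points, and hence atoms of the concept lattice. This is not so in
arbitrary contexts, and our results do not cover the hybrid language.

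\begin{thebibliography}{99}
\small
\bibitem{Be} G.~M. Bergman. On lattices of convex sets in $\R^n$.
\emph{Algebra Universalis} 53, 2005. arXiv:math/0409288.
\bibitem{Br} J.~A. Brzozowski. Derivatives of regular expressions.
\emph{Journal of the ACM} 11, 1964.
\bibitem{CFPPTW16} W. Conradie, S. Frittella, A. Palmigiano, M. Piazzai,
A. Tzimoulis and N.~M. Wijnberg. Categories: how I learned to stop worrying and
love two sorts. \emph{WoLLIC 2016}, LNCS 9803.
\bibitem{CFPPTW17} W. Conradie, S. Frittella, A. Palmigiano, M. Piazzai,
A. Tzimoulis and N.~M. Wijnberg. Toward an epistemic-logical theory of
categorization. \emph{TARK 2017}, EPTCS 251.
\bibitem{DMPTW} Y. Ding, K. Manoorkar, M. Panettiere, A. Tzimoulis and R. Wang.
Game semantics for lattice-based modal $\mu$-calculus. arXiv:2310.13944, 2023.
\bibitem{Ek} I. Ekeland. On the variational principle.
\emph{J. Math. Anal. Appl.} 47, 1974.
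\bibitem{GW} B. Ganter and R. Wille. \emph{Formal Concept Analysis: Mathematical
Foundations}. Springer, 1999.
\bibitem{Ga} P. G\"ardenfors. \emph{Conceptual Spaces: The Geometry of Thought}.
MIT Press, 2000.
\bibitem{GS} V. Guti\'errez-Basulto and S. Schockaert. From knowledge graph
embedding to ontology embedding? An analysis of the compatibility between vector
space representations and rules. \emph{KR 2018}.
\bibitem{Ha} P.~R. Halmos. Two subspaces. \emph{Trans. Amer. Math. Soc.} 144, 1969.
\bibitem{JX} Y. Ji and H. Xiao. $\mathsf Y\&\mathsf X$: intermediate logics of
convex hulls and cross-polytopes. arXiv:2611.29298, 2026.
\bibitem{LOW} M. Leemhuis, \"O.~L. \"Oz\c{c}ep and D. Wolter. Orthologics for
cones. arXiv:2008.03172, 2020.
\bibitem{MT} J.~C.~C. McKinsey and A. Tarski. The algebra of topology.
\emph{Annals of Mathematics} 45, 1944.
\bibitem{Ro} G.-C. Rota. On models for linear operators.
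\emph{Comm. Pure Appl. Math.} 13, 1960.
\bibitem{WS} F. Wehrung and M.~V. Semenova. Sublattices of lattices of convex
subsets of vector spaces. \emph{Algebra and Logic} 43, 2004. arXiv:math/0501324.
\end{thebibliography}

\appendix
\section{Representation and completeness}

In Section~\ref{ssec:extension}, we show that a meet-preserving family of subspaces
extends to one which also preserves joins. In Section~\ref{ssec:space}, we apply
this once for each sequence of agents and obtain embeddings into $\U^+$. In
Section~\ref{ssec:fixed}, we treat fixed points and prove Theorem~\ref{th:universal}.
In Sections~\ref{ssec:finite} and~\ref{ssec:limits}, we prove
Theorems~\ref{th:complete} and~\ref{th:limits}.

\subsection{Extending representations}\label{ssec:extension}

In this section and the next, fix a countable serial modal lattice $L$ and countable
families $\mathcal M,\mathcal J$ of nonempty subsets of $L$. We assume that both
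contain all sets with one or two elements, that each $S\in\mathcal J$ has a join in
$L$, and that each $S\in\mathcal M$ has a meet in $L$ and satisfies
\begin{equation}\label{eq:closed}
\Box_i[S]\in\mathcal M\quad\text{and}\quad
\textstyle\Box_i\bigwedge S=\bigwedge\Box_i[S]\qquad(i\in\Ag).
\end{equation}

\begin{definition}
A \emph{representation} $(H,P)$ consists of a separable real Hilbert space $H$ and
closed linear subspaces $P_c$ ($c\in L$) with $P_\bot=0$, $P_\top=H$, and
$P_{\bigwedge S}=\bigcap_{c\in S}P_c$ for $S\in\mathcal M$. A representation $(H',P')$
\emph{extends} it if $H$ is a closed subspace of $H'$ and, for every $c$, we have
$P_c\subseteq P'_c$ and there is a constant $M_c$ with
\begin{equation}\label{eq:ext}
\dist(y,P_c)\leq M_c\dist(y,P'_c)\qquad(y\in H).
\end{equation}
\end{definition}

Representations are monotone in $c$. Extension is transitive, and implies
$P'_c\cap H=P_c$. Let $\pi:H'\to H$ be the orthogonal projection. We say that $P'$ is
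\emph{$\epsilon$-close at $c$} if
\[
\dist(\pi z,P_c)\leq\epsilon\|z-\pi z\|\qquad(z\in P'_c).
\]
This implies \eqref{eq:ext} with $M_c=1+\epsilon$, since for $y\in H$ and $z\in P'_c$,
\[
\dist(y,P_c)\leq\|y-\pi z\|+\epsilon\|z-\pi z\|\leq(1+\epsilon)\|y-z\|.
\]

\begin{lemma}\label{lem:binary}
Let $(H,P)$ be a representation, $a,b\neq\bot$, $v\in P_{a\vee b}$ and $\epsilon>0$.
There is an extension $(H\oplus G,P')$, with $G$ infinite-dimensional, which is
$\epsilon$-close at every $c$ and satisfies $v\in\overline{P'_a+(P'_b\cap G)}$.
\end{lemma}
\begin{proof}
Let $G$ have the orthonormal basis $g_k,g'_k$ ($k\geq1$), and put
\[
G_1=\cspan\{g_k\mid k\geq1\},\qquad G_2=\cspan\{g_k+4^{-k}g'_k\mid k\geq1\}.
\]
Then $G_1\cap G_2=0$. Choose $\delta>0$ with $\delta\|v\|\leq\epsilon$, and let
$\gamma$ be the functional on $G$ with $\gamma(g_k)=\delta2^{-k}$ and
$\gamma(g'_k)=0$. Its norm is at most $\delta$. Define
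\[
P'_c=\begin{cases}
P_c\oplus G&\text{if }a\leq c\text{ and }b\leq c,\\
P_c+\{\gamma(x)v+x\mid x\in G_1\}&\text{if }a\leq c\text{ and }b\nleq c,\\
P_c\oplus G_2&\text{if }a\nleq c\text{ and }b\leq c,\\
P_c&\text{otherwise.}
\end{cases}
\]
These subspaces are closed, the second being the image of $P_c\oplus G_1$ under an
invertible shear. Also $P'_\bot=0$ and $P'_\top=H\oplus G$. In the first case,
$v\in P_c$. Hence, for $y\in H$ and $x\in G$, we have $y+x\in P'_c$ iff
\[
\begin{array}{ll}
y\in P_c,&\text{when }x=0;\\
a\leq c\text{ and }y-\gamma(x)v\in P_c,&\text{when }x\in G_1\setminus\{0\};\\
b\leq c\text{ and }y\in P_c,&\text{when }x\in G_2\setminus\{0\};\\
a\vee b\leq c\text{ and }y\in P_c,&\text{when }x\notin G_1\cup G_2 .
\end{array}
\]
For $S\in\mathcal M$, each of these conditions holds at $\bigwedge S$ iff it holds at
every $c\in S$. So $P'$ is a representation. The conditions also give
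$\dist(y,P_c)\leq|\gamma(x)|\,\|v\|\leq\epsilon\|x\|$, which is
$\epsilon$-closeness.

Finally, let $r_k=2^k/\delta$. Then $v+r_kg_k\in P'_a$ and
$r_k(g_k+4^{-k}g'_k)\in P'_b\cap G$. The difference of these vectors is
$v-\delta^{-1}2^{-k}g'_k$, which tends to $v$.
\end{proof}

\begin{lemma}\label{lem:infinite}
Let $(H,P)$ be a representation, $S\in\mathcal J$ with $\bigvee S\neq\bot$,
$v\in P_{\bigvee S}$, $\delta>0$, and $F\subseteq L$ finite. There are an extension
$(H',P')$, which is $0$-close at every $c\in F$, and a finite $S_0\subseteq S$ with
$\dist(v,P'_{\bigvee S_0})\leq\delta$.
\end{lemma}
\begin{proof}
Choose $S_0$ so that $a=\bigvee S_0$ satisfies $a\nleq c$ for each
$c\in F\cup\{\bot\}$ with $\bigvee S\nleq c$. Let $H'=H\oplus\R g$ with $\|g\|=1$, and
$u=v+\delta g$. Put $P'_c=P_c+\R u$ if $a\leq c$, and $P'_c=P_c$ otherwise. Since
$H'$ is the topological direct sum of $H$ and $\R u$, this is a representation. It is
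$(\|v\|/\delta)$-close at every $c$, and so is an extension. If $c\in F$ and
$a\leq c$, then $\bigvee S\leq c$, so $v\in P_c$ and $\pi[P'_c]=P_c$. Thus $P'$ is
$0$-close on $F$. Finally, $u\in P'_a$ and $\|u-v\|=\delta$.
\end{proof}

We now iterate these steps. Taking closures in the limit could enlarge
intersections, and the third kind of task below prevents this.

\begin{proposition}\label{prop:saturation}
Every representation $(H,P)$ has an extension $(H',P')$ in which $H^\perp$ is
infinite-dimensional and
\begin{enumerate}
\item $P'_{a\vee b}=\overline{P'_a+(P'_b\cap H^\perp)}$ for all $a,b\neq\bot$;
\item for $S\in\mathcal J$, the union of the $P'_{\bigvee S_0}$ over finite
$S_0\subseteq S$ is dense in $P'_{\bigvee S}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We build representations $(H_n,P^n)$ starting from $(H_0,P^0)=(H,P)$, finite sets
$F_0\subseteq F_1\subseteq\cdots$ with union $L$, and numbers $\epsilon_n>0$ with
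$\epsilon_{n+1}\leq\epsilon_n/2$. Each $P^{n+1}$ will extend $P^n$ and be
$\epsilon_n$-close at every $c\in F_n$. Once $(H_m,P^m)$ is built, it gives rise to
the following countably many tasks:
\begin{itemize}
\item[(i)] $(a,b,v)$, for $a,b\neq\bot$ and $v$ in a countable dense subset of
$P^m_{a\vee b}$;
\item[(ii)] $(S,v,\delta)$, for $S\in\mathcal J$ with $\bigvee S\neq\bot$, $v$ in a
countable dense subset of $P^m_{\bigvee S}$, and rational $\delta>0$;
\item[(iii)] $(S,y,r)$, for $S\in\mathcal M$, $y$ in a countable dense subset of
$H_m$, and rational $r>0$.
\end{itemize}
By dovetailing, we treat one task at each stage, so that each of these tasks is
treated at some stage $n\geq m$.

At stage $n$, provisionally let $F_n$ be $F_{n-1}$ together with the $n$th term of an
enumeration of $L$, and let $\epsilon_n=\epsilon_{n-1}/2$, where
$F_{-1}=\varnothing$ and $\epsilon_{-1}=1$. For a task (i), apply
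Lemma~\ref{lem:binary} with $\epsilon_n$. For a task (ii), apply
Lemma~\ref{lem:infinite} with $F_n$.

For a task (iii), leave the representation unchanged. Let $B$ be the closed ball of
$H_n$ with centre $y$ and radius $r$. If $B$ meets $P^n_{\bigwedge S}$, do nothing.
Otherwise, the weakly compact sets
\[
\{z\in B\mid\dist(z,P^n_c)\leq\eta\}\qquad(c\in S,\ \eta>0)
\]
have empty intersection. So there are a finite $S_0\subseteq S$ and $\eta>0$ such that
\begin{equation}\label{eq:gap}
\text{no $z\in B$ satisfies $\dist(z,P^n_c)\leq\eta$ for all $c\in S_0$.}
\end{equation}
Add $S_0$ to $F_n$, and decrease $\epsilon_n$ so that
$2\epsilon_n(\|y\|+r)\leq\eta$.

Let $H'$ be the completion of $\bigcup_nH_n$, let $P'_c$ be the closure of
$\bigcup_nP^n_c$, and let $\pi_n$ be the orthogonal projection onto $H_n$. We claim
that, for $c\in F_n$,
\begin{align}
\dist(y,P^n_c)&\leq\textstyle\prod_{k\geq n}(1+\epsilon_k)\cdot\dist(y,P'_c)
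&&(y\in H_n),\label{eq:a}\\
\dist(\pi_nz,P^n_c)&\leq2\epsilon_n\|z\|&&(z\in P'_c).\label{eq:b}
\end{align}
Inequality \eqref{eq:a} follows by iterating \eqref{eq:ext}, since
$\dist(y,P^k_c)\to\dist(y,P'_c)$. For \eqref{eq:b}, by continuity we may assume
$z\in P^N_c$ for some $N>n$. Put $z_N=z$, and for $n\leq k<N$ let $z_k$ be the
orthogonal projection of $z_{k+1}$ onto $P^k_c$. Then $\|z_k\|\leq\|z\|$, and
closeness gives $\|\pi_kz_{k+1}-z_k\|\leq\epsilon_k\|z\|$. Hence
\[
\|\pi_nz-z_n\|\leq\sum_{k=n}^{N-1}\|\pi_n(\pi_kz_{k+1}-z_k)\|\leq2\epsilon_n\|z\|.
\]

Clearly $P'$ is monotone, $P'_\bot=0$ and $P'_\top=H'$. Suppose that
$S\in\mathcal M$ and that $z$ lies in $\bigcap_{c\in S}P'_c$ but not in
$P'_{\bigwedge S}$. Some task $(S,y,r)$ satisfies
$\|z-y\|\leq r<\dist(y,P'_{\bigwedge S})$. At the stage $n$ which treats it, the ball
$B$ misses $P^n_{\bigwedge S}$. But $\pi_nz\in B$, and by \eqref{eq:b} this point is
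within $\eta$ of $P^n_c$ for every $c\in S_0$. This contradicts \eqref{eq:gap}. So
$P'$ is a representation.

Every $c$ belongs to some $F_n$, and $P^n$ extends $P$, so \eqref{eq:a} shows that
$P'$ extends $P$. Tasks (i) and (ii) ensure items 1 and 2, because the vectors $v$
which they treat are dense in the relevant subspaces of $H'$. Any task (i) makes
$H^\perp$ infinite-dimensional.
\end{proof}

\subsection{The universal space}\label{ssec:space}

The following definition does not depend on $L$. For $w\in\Ag^*$, let $H_w$ be the
direct sum of $|w|+2$ copies of $\ell^2$, and let $e_{w,k}$ ($k\geq1$) be the standard
basis of the first copy. Appending a zero component identifies $H_w$ with a subspace
of $H_{wi}$. Let $\mathcal H=\bigoplus_wH_w$, and let $U_i$ be the linear isometry of
$\mathcal H$ which sends each summand $H_w$ into the summand $H_{wi}$ in this way.
Put $\lambda=|\Ag|+1$ and
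\[
h(z)=\sum_{w,k}\lambda^{-|w|}2^{-k}\langle z,e_{w,k}\rangle .
\]
This functional is bounded since $|\Ag|<\lambda^2$, and $h\circ\lambda U_i=h$. We
define $\U=(E,\{T_i\})$ by
\[
E=\{z\in\mathcal H\mid h(z)=1\},\qquad T_i=\lambda U_i|_E .
\]

\begin{proposition}\label{prop:embedding}
Let $c_1,c_2,\dots$ list the elements of $L\setminus\{\bot\}$, each infinitely
often. There is an embedding $c\mapsto K_c$ of modal lattices from $L$ into $\U^+$
which preserves the meets of the sets in $\mathcal M$ and the joins of the sets in
$\mathcal J$. Moreover, there are affinely independent points $u_k$, and features
$f_c$ vanishing on $K_c$, such that
\[
u_k\in K_c\iff c_k\leq c\iff f_c(u_k)\geq0,\qquad\quad
c_k\leq\Box_ic\iff f_c(T_iu_k)\geq0 .
\]
\end{proposition}
\begin{proof}
The subspaces $Q_c=\cspan\{e_k\mid c_k\leq c\}$ form a representation on $\ell^2$. We
define representations $P^w$ on $H_w$ by recursion. For the empty word $\varepsilon$,
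let $P^\varepsilon$ be the extension of $Q$ given by
Proposition~\ref{prop:saturation}. Given $P^w$, the assignment
$c\mapsto P^w_{\Box_ic}$ is a representation, by seriality and \eqref{eq:closed}. Let
$P^{wi}$ be its extension given by the same proposition. In each case we identify the
added orthogonal complement with the last copy of $\ell^2$. By transitivity, $P^w$
extends the representation $c\mapsto Q_{\Box_wc}$ on the first copy. Put
\[
P_c=\bigoplus_wP^w_c,\qquad K_c=P_c\cap E .
\]

Then $K_\bot=\varnothing$, $K_\top=E$, and the meets in $\mathcal M$ are preserved.
Since $P^{wi}_c\cap H_w=P^w_{\Box_ic}$, we have $U_i^{-1}[P_c]=P_{\Box_ic}$, and so
$T_i^{-1}[K_c]=K_{\Box_ic}$. The points $u_k=2^ke_{\varepsilon,k}$ lie in $E$, and
$u_k\in K_c$ iff $e_k\in Q_c$ iff $c_k\leq c$. Hence $K$ reflects the order, and
$K_c\neq\varnothing$ for $c\neq\bot$.

For binary joins, we may assume $a,b\neq\bot$. We must show that a feature $f$ which
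is nonnegative on $K_a\cup K_b$ is nonnegative on $K_{a\vee b}$. Extend $f$ to a
continuous linear functional on $\mathcal H$. Being nonnegative on the nonempty affine
subspace $K_a$, it has a constant value $\alpha\geq0$ there. As $K_a$ spans $P_a$, we
get $f=\alpha h$ on $P_a$. Likewise, $f$ is a multiple of $h$ on $P_b$. So
$f-\alpha h$ vanishes on $P_a+(P_b\cap\ker h)$. This subspace is dense in
$P_{a\vee b}$ by Proposition~\ref{prop:saturation}(1), since $h$ vanishes on the last
copy of $\ell^2$ in every $H_w$. Hence $f=\alpha\geq0$ on $K_{a\vee b}$.

Next, let $S\in\mathcal J$ and $z\in K_{\bigvee S}$. By
Proposition~\ref{prop:saturation}(2), applied in finitely many summands at a time,
$z$ is a limit of vectors $z_n\in P_{\bigvee S_n}$ with $S_n\subseteq S$ finite. Then
$z$ is also the limit of the points
$z_n/h(z_n)\in K_{\bigvee S_n}=\bigvee_{c\in S_n}K_c$. So
$K_{\bigvee S}=\bigvee_{c\in S}K_c$.

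It remains to define $f_c$. For $|w|\leq1$, consider on the first copy of $\ell^2$ in
$H_w$ the functional
\[
z\mapsto-\sum_{k:\ c_k\nleq\Box_wc}2^{-k}\langle z,e_{w,k}\rangle .
\]
Its absolute value is at most $\dist(z,Q_{\Box_wc})$, and hence, by \eqref{eq:ext},
at most a constant times the seminorm $\dist(z,P^w_c)$. By the Hahn--Banach theorem,
it extends to a continuous functional on $H_w$ which vanishes on $P^w_c$. Let $f_c$ be
the sum of these finitely many functionals. Since $T_iu_k=\lambda2^ke_{i,k}$, it has
the stated properties.
\end{proof}

\subsection{Fixed points}\label{ssec:fixed}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Item 1 is Proposition~\ref{prop:embedding}, with $\mathcal M$ and $\mathcal J$
consisting of the sets with one or two elements.

For items 2 and 3, let $\M=(\F,V)$. Given an $\Lang_\mu$-formula $\phi(p,\vec q)$ and
parameters $\vec b$ in $\F^+$, let $f=\phi(\cdot,\vec b)$, and define
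$d_\alpha=\bigwedge_{\beta<\alpha}f(d_\beta)$ for ordinals $\alpha$. The set
$N=N_\phi(\vec b)$ of these approximants is well-ordered by $>$ and contains $\nu f$.
By considering the least $\alpha$ with $d_\alpha=c$, we see that
\begin{equation}\label{eq:approx}
c=\bigwedge\{f(d)\mid d\in N,\ d>c\}\qquad\text{for every }c\in N .
\end{equation}
The approximants of $\mu f$ have the dual properties.

Expand $\F^+$ with an operation for each formula, with the relations
$c\in N_\phi(\vec b)$, and with their duals. This signature is countable. By the
L\"owenheim--Skolem theorem, there is a countable elementary substructure $L$ which
contains every $V(p)$ and the concepts $\mathbf a=I^\downarrow[I^\uparrow[\{a\}]]$ and
$\mathbf x=I^\downarrow[\{x\}]$ of the given objects and features. It is a serial
modal lattice.

Statement \eqref{eq:approx} is first-order. So, for $\vec b$ in $L$, each
$c\in N\cap L$ is the meet in $L$ of $\{f(d)\mid d\in N\cap L,\ d>c\}$. Put all
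nonempty sets of this form into $\mathcal M$, the dual sets into $\mathcal J$, and the
sets with one or two elements into both. Each $\Box_i$ has a left adjoint on $\F^+$,
hence also on $L$, and so preserves all meets which exist in $L$. We can therefore
close $\mathcal M$ under the $\Box_i$ and obtain \eqref{eq:closed}. Let $K$ be given by
Proposition~\ref{prop:embedding}.

We show by induction on $\phi$ that $\phi(K_{\vec b})=K_{\phi(\vec b)}$ for all
$\vec b$ in $L$. Only the fixed point cases need an argument. Let
$f=\phi(\cdot,\vec b)$ on $\F^+$ and $g=\phi(\cdot,K_{\vec b})$ on $\U^+$. By the
induction hypothesis, $g(K_d)=K_{f(d)}$ for $d\in L$. Since $\nu f\in L$, the set
$K_{\nu f}$ is a fixed point of $g$, and so $K_{\nu f}\subseteq\nu g$. Conversely,
$\nu g\subseteq K_c$ for all $c\in N\cap L$, by induction along $>$. Indeed, if this
holds for all $d>c$ in $N\cap L$, then
\[
\nu g=g(\nu g)\subseteq\bigcap_dg(K_d)=\bigcap_dK_{f(d)}=K_c ,
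\]
where the empty intersection is $E=K_\top$. Taking $c=\nu f$ gives
$\nu g=K_{\nu f}$. The case of $\mu$ is dual, with $\mathcal J$ in place of
$\mathcal M$.

Let $\widehat\M$ have the valuation $p\mapsto K_{V(p)}$. Then
$\phi^{\widehat\M}=K_{\phi^\M}$ for all $\phi$, which proves item 2.

For item 3, let $\hat a=u_k$ for some $k$ with $c_k=\mathbf a$, and let
$\hat x=f_{\mathbf x}$. In $\M$, we have $aIx$ iff $\mathbf a\leq\mathbf x$; by
$I$-compatibility, $aR_ix$ iff $\mathbf a\leq\Box_i\mathbf x$; and $a\Vdash\phi$ iff
$\mathbf a\leq\phi^\M$. So three of the equivalences follow directly from
Proposition~\ref{prop:embedding}. For the fourth, $x\succ\phi$ means
$\phi^\M\leq\mathbf x$. If this holds, then $\hat x$ vanishes on $K_{\phi^\M}$. If it
fails, choose $k$ with $c_k=\phi^\M$. Then $u_k\in K_{\phi^\M}$ and $\hat x(u_k)<0$.
\end{proof}

\subsection{Completeness in finite dimensions}\label{ssec:finite}

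The next lemma is stated in \cite{CFPPTW17}. We give an independent proof, using
derivatives in the style of \cite{Br}.\footnote{The filtration in \cite{CFPPTW17}
need not yield $I$-compatible relations. For the sequent
$\Box_ip\vee\Box_iq\vdash r$, let $\overline x$ be the class of the ideal generated
by $p\vee q$. The classes of the filters generated by $\Box_ip$ and by $\Box_iq$ are
$R_i$-related to $\overline x$. That of $\Box_ip\vee\Box_iq$ lies in their Galois
closure, but is not related to $\overline x$, since the filtration set contains no
formula equivalent to $p\vee q$.}

\begin{lemma}\label{lem:fmp}
If $\phi\vdash\psi$ is not derivable in $\mathbf L_C$, it fails in a finite model.
\end{lemma}
\begin{proof}
Let $\partial_i$ be the map on formulas which commutes with $\bot,\top,\wedge,\vee$
and satisfies
\[
\partial_ip=\top,\qquad\partial_i\Box_i\chi=\chi,\qquad
\partial_i\Box_j\chi=\top\ \ (j\neq i),\qquad\partial_iC(\chi)=\chi\wedge C(\chi).
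\]
Induction on $\chi$ shows that $\chi\vdash\Box_i\partial_i\chi$ is derivable.
Induction on derivations shows that $\partial_i$ preserves derivability. Indeed, it
commutes with the lattice axioms and rules, sends each modal axiom to a derivable
sequent, and sends the conclusion of a monotonicity rule to a consequence of its
premise. If $\chi\vdash C(\xi)$ is obtained by the induction rule, the induction
hypothesis gives $\partial_i\chi\vdash\xi$ and $\partial_i\chi\vdash\chi$, whence
$\partial_i\chi\vdash\xi\wedge C(\xi)$. Thus, on the Lindenbaum--Tarski algebra
$\mathbb L$, the map $\partial_i$ is a bounded lattice endomorphism and is left
adjoint to $\Box_i$.

The orbit $O(\chi)\subseteq\mathbb L$ of $\chi$ under the monoid generated by the
$\partial_i$ is finite, by induction on $\chi$. This is clear for atoms and lattice
connectives. Moreover, $O(\Box_j\chi)\subseteq\{\Box_j\chi,\top\}\cup O(\chi)$, and
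every element of $O(C(\chi))$ has the form $C(\chi)\wedge\bigwedge Y$ with
$Y\subseteq O(\chi)$.

Let $D\subseteq\mathbb L$ consist of all finite joins, including $\bot$, of elements
of the orbits of $\top$ and of the subformulas of $\phi$. Let $\rho(u)$ be the
greatest element of $D$ below $u\in\mathbb L$. Then $D$ is a finite lattice, with the
joins of $\mathbb L$ and with meets $\rho(d\wedge d')$. It is closed under
$\partial_i$, and $\Box_i^Dd:=\rho(\Box_id)$ is right adjoint to $\partial_i$ on $D$,
so it preserves meets. Interpret $p$ by $\rho(p)$, and write $\chi^D$ for the value of
$\chi$.

By induction, $\chi^D\leq\chi$ for every $\chi$. In the case of $C$, the element
$d=C(\chi)^D$ satisfies $d\leq\Box_i\chi$ and $d\leq\Box_id$ for all $i$, so the
induction rule gives $d\leq C(\chi)$. Also, $\chi^D=\chi$ for subformulas $\chi$ of
$\phi$, since these belong to $D$. Here, in the case of $C$, the element $d=C(\chi)$
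satisfies $d\leq\Box_i^D\chi$ and $d\leq\Box_i^Dd$, so $d\leq\Box_w^D\chi$ for all
nonempty $w$. Hence $\phi^D\leq\psi^D$ would imply $\phi\leq\psi$ in $\mathbb L$.
\end{proof}

\begin{proposition}\label{prop:euclid}
Let $\phi\in\Lang_C$ and $\psi\in\Lang$. If $\phi\vdash\psi$ fails in a serial model,
then it fails in a model as in Theorem~\ref{th:complete}(4) with $n\leq|\psi|^2$.
\end{proposition}
\begin{proof}
Let the sequent fail in the serial model $\M=(\F,V)$. Since $\psi^\M\neq\top$, the
identities $\top\wedge c=c$ and $\top\vee c=\Box_i\top=\top$ allow us to assume that
$\top$ does not occur in $\psi$. We construct a space of features from the syntax tree
of $\psi$. Write $\psi_t$ for the subformula at node $t$, and $k^+,k^-$ for the
children of a $\wedge$-node $k$. A \emph{viewpoint} is the root $o$ or a child of a
$\Box$-node. Let $m(t)$ be the nearest viewpoint at or above $t$.

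\emph{Cones of features.} For a viewpoint $m$, let $Y_m$ be the real vector space with
a basis consisting of a vector $f^m$ and a vector $e^m_k$ for each $\wedge$-node $k$
of the subtree at $m$. For nodes $t$ of this subtree, define $u^m_t\in Y_m$ as
follows: $u^m_m=f^m$; the children of a $\vee$-node or $\Box$-node inherit its vector;
and $u^m_{k^\pm}=u^m_k\pm e^m_k$. Let $\theta^m_t=\Box_w(\psi_t^\M)$, where $w$ lists
the agents of the $\Box$-nodes on the path from $m$ to $t$, excluding $t$. For
$c\in\F^+$, let $Q^m(c)$ be the convex cone (with $0$) generated by
\[
\{u^m_t\mid c\leq\theta^m_t\}.
\]
When a child inherits the vector of its parent, its value of $\theta^m$ is at most
that of the parent. So only $t=m$ and the children of $\wedge$-nodes are needed as
generators.

We claim that each set $\{c\mid z\in Q^m(c)\}$ is either empty or a principal ideal,
and that for $z=f^m$ it is generated by $\psi_m^\M$. We drop the superscript $m$,
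start from the line $\R f$ with the single generator $f$, where the claim is clear,
and add the $\wedge$-nodes one at a time from the top down. Adding $k$ enlarges the
current cone $Q(c)$ to a cone $Q'(c)$, by adjoining $u_k\pm e_k$ if
$c\leq\theta_{k^\pm}$. If both vectors are adjoined, then
$c\leq\theta_{k^+}\wedge\theta_{k^-}=\theta_k$, so their sum $2u_k$ is already in
$Q(c)$. Hence at most one of them is needed in any nonnegative combination. For $z$ in
the previous space, we conclude that $z+se_k\in Q'(c)$ iff
\[
z-|s|u_k\in Q(c),\qquad s>0\Rightarrow c\leq\theta_{k^+},\qquad
s<0\Rightarrow c\leq\theta_{k^-}.
\]
This preserves both parts of the claim.

\emph{The model.} Identify $\bigoplus_mY_m$ with $\R^n$ through the given bases. Then
$n\leq|\psi|^2$. Let $Q(c)=\bigoplus_mQ^m(c)$, and define
\[
K(\bot)=\varnothing,\qquad
K(c)=\{y\mid\langle z,y\rangle\geq0\text{ for all }z\in Q(c)\}\quad(c\neq\bot).
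\]
The map $K$ is monotone. By the claim, $Q(c\vee d)=Q(c)\cap Q(d)$, so duality of
polyhedral cones gives $K(c\vee d)=K(c)\vee K(d)$.

Define a linear map $\Lambda_i$ as follows. If the viewpoint $m'$ is the child of a
$\Box_i$-node $t$, and $m=m(t)$, let $\Lambda_if^{m'}=u^m_t$ and
$\Lambda_ie^{m'}_k=e^m_k$. Let $\Lambda_i$ vanish on all other summands. For $r$ in
the subtree at $m'$, we have $\Lambda_iu^{m'}_r=u^m_r$ and
$\theta^m_r=\Box_i\theta^{m'}_r$. Hence $\Lambda_i[Q(c)]\subseteq Q(\Box_ic)$. Let
$T_i$ be the transpose of $\Lambda_i$, an integer matrix. Then
\[
K(\Box_ic)\subseteq T_i^{-1}[K(c)],
\]
where the case $c=\bot$ holds by seriality. Let $\mathbb N$ be the model on
$(\R^n,\{T_i\})$ with valuation $p\mapsto K(V(p))$.

\emph{The sequent fails.} The properties of $K$ just listed give
$K(\chi^\M)\subseteq\chi^{\mathbb N}$ for all $\chi\in\Lang_C$, by induction. For the
case of $C$, use $K(C(c))\subseteq K(\Box_wc)\subseteq\Box_wK(c)$ for all nonempty $w$.

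Next, $\langle u^{m(t)}_t,\cdot\rangle\geq0$ on $\psi_t^{\mathbb N}$ for every node
$t$, by induction from the leaves. At a leaf $p$, the vector belongs to $Q(V(p))$. At
a leaf $\bot$, there is nothing to prove. At a $\vee$-node, we use that half-spaces
are closed and convex. At a $\wedge$-node, we use $2u_t=u_{t^+}+u_{t^-}$. At a
$\Box_i$-node with child $m'$, we use
$\langle u_t^{m(t)},y\rangle=\langle f^{m'},T_iy\rangle$. In particular,
$\langle f^o,\cdot\rangle\geq0$ on $\psi^{\mathbb N}$.

Since $\phi^\M\nleq\psi^\M$, we have $\phi^\M\neq\bot$ and, by the claim,
$f^o\notin Q(\phi^\M)$. Farkas' lemma yields $y\in K(\phi^\M)$ with
$\langle f^o,y\rangle<0$. Thus $y\in\phi^{\mathbb N}\setminus\psi^{\mathbb N}$.

\emph{Polytopes.} For a positive integer $r$, obtain $\mathbb N_r$ from $\mathbb N$ by
intersecting the value of each atom with $[-r,r]^n$. This gives rational polytopes or
the empty set. In all these models, each formula denotes either $\varnothing$ or a set
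containing $0$. Every product of $|\psi|$ of the $T_i$ is zero, since each $\Lambda_i$
moves summands toward the root and vanishes on $Y_o$. So $C(\chi)$ can be replaced in
all these models by the conjunction of the $\Box_w\chi$ with $1\leq|w|\leq|\psi|$.
Induction on $C$-free formulas now shows that $\chi^{\mathbb N}$ is empty or a
polyhedral cone, and is the increasing union of the $\chi^{\mathbb N_r}$. For joins,
this uses that the convex hull of two polyhedral cones is closed. Hence
$y\in\phi^{\mathbb N_r}\setminus\psi^{\mathbb N_r}$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
Item 1 implies item 2 by soundness, and item 2 implies items 3 and 4.

Suppose first that the sequent is $\bot$-free and not derivable in $\mathbf L_C$.
Take the finite modal lattice given by Lemma~\ref{lem:fmp}, and adjoin a new least
element fixed by every $\Box_i$. The values of $\bot$-free formulas do not change, so
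we obtain a finite serial countermodel.

Now suppose that an arbitrary sequent is not derivable in $\mathbf L_C^D$. In this
logic $\Box_i\bot$ and $C(\bot)$ are equivalent to $\bot$, so each formula is
equivalent to $\bot$ or to a $\bot$-free formula. The formula $\phi$ must be of the
second kind. If $\psi$ is too, the previous paragraph applies. If $\psi$ is equivalent
to $\bot$, take the two-element lattice with identity operators and all atoms equal
to $\top$. Again we have a finite serial countermodel $\M$.

Given such an $\M$, Theorem~\ref{th:universal} refutes item 3. Since $\M$ is finite,
there is $N\geq1$ with $C(c)=\bigwedge_{1\leq|w|\leq N}\Box_wc$ for all its concepts
$c$. Replace each $C$ in $\psi$ by this conjunction, obtaining $\psi'\in\Lang$. Then
$\phi\vdash\psi'$ fails in $\M$, and $\psi\vdash\psi'$ holds in all models. So
Proposition~\ref{prop:euclid}, applied to $\phi\vdash\psi'$, refutes item 4. If $\psi$
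is $C$-free, then $\psi'=\psi$, which gives the bound on $n$.
\end{proof}

\subsection{Dimension and boundedness}\label{ssec:limits}

\begin{proof}[Proof of Theorem~\ref{th:limits}(1)]
Identify the domain with a vector space $E$ of dimension at most $n$. Let $\Lambda$ be
the linear part of $T_i$, and let $N=\ker\Lambda^n=\ker\Lambda^{n+1}$. Then $T_i$
induces an injective, hence bijective, affine map of $E/N$. The closed convex sets
invariant under translation by $N$ form a sublattice, isomorphic to the lattice of
closed convex subsets of $E/N$, on which $\Box_i$ therefore acts as an automorphism.
Every set $\Box_i^nK$ belongs to this sublattice, so the sequent is valid.

For the countermodel, take the lattice $\bot<a,b<a\vee b<\top$ with $a,b$
incomparable. Let each $\Box_i$ send $a\vee b$ to $\top$ and fix the other elements.
This is a serial modal lattice. With $V(p)=a$ and $V(q)=b$, the two sides of the
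sequent have the values $\top$ and $a\vee b$, for every $n$.
\end{proof}

The last proof is an iteration of the kind used for Ekeland's principle \cite{Ek}.

\begin{proof}[Proof of Theorem~\ref{th:limits}(2)]
Let $J=K_0\vee Z=K_1\vee Z$. The statement is immediate if one of the three sets is
empty, so assume that none is. Suppose that $x_0\in K_0$ lies outside
$(K_0\cap K_1)\vee Z$. By the Hahn--Banach theorem, there is a continuous affine $f$
with $f\leq0$ on the latter set and $f(x_0)=3$. Let $\Delta\geq1$ bound the diameter
of $J$.

Let $j\in\{0,1\}$, and consider a point $y=tx'+(1-t)z$ with $x'\in K_j$, $z\in Z$,
$t\in[0,1]$ and $f(y)\geq1$. From $f(y)\leq tf(x')$ we get $f(x')\geq1$ and
$f(x')-f(y)\geq(1-t)f(x')\geq1-t$. Hence
\[
\|x'-y\|\leq(1-t)\Delta\leq\Delta\bigl(f(x')-f(y)\bigr).
\]
Every $x\in J$ with $f(x)>1$ is a limit of such points $y$. So, for every $\delta>0$,
there is $x'\in K_j$ with $\|x'-x\|\leq\Delta(f(x')-f(x))+\delta$.

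We can therefore choose $x_1\in K_1$, $x_2\in K_0$, $x_3\in K_1$, and so on
alternately, with
\[
\|x_{n+1}-x_n\|\leq\Delta\bigl(f(x_{n+1})-f(x_n)\bigr)+2^{-n-1}.
\]
This inequality implies $f(x_{n+1})\geq f(x_n)-2^{-n-1}$, so $f(x_n)\geq2$ for all $n$
and the recursion can always continue. Since $f$ is bounded on $J$, summing gives
$\sum_n\|x_{n+1}-x_n\|<\infty$. The sequence thus converges to a point of
$K_0\cap K_1$ at which $f\geq2$, a contradiction. Hence
$K_0\subseteq(K_0\cap K_1)\vee Z$, as required.
\end{proof}

\end{document}
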